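# A Short Proof of the Superlinear Convergence of Broyden Updates for Set-Valued Vector Fields

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorems of Adly, Ngai and Nguyen on quasi-Newton methods for an inclusion $0\in\xi(p)+\Pi(p)$ on a Riemannian manifold, where $\Pi$ is a closed set-valued vector field. Suppose that $\xi$ has a locally Lipschitz covariant derivative and that $\xi+\Pi$ is metrically regular at a solution with constant $\kappa$. If the starting point is near that solution and the initial operator is within $1/(2\kappa)$ of the derivative, then the Broyden steps can be chosen so that the successive error ratios are square summable. Linear and superlinear convergence thus come from one induction, which uses neither curvature estimates nor strong subregularity. The Dennis-Moré theorem of the same authors is derived, under their hypotheses, from a single inequality.

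*Keywords:* Generalized equation, set-valued vector field, Broyden update, metric regularity, Dennis-Moré condition, superlinear convergence.

*2020 Mathematics Subject Classification:* 65K15, 49J53, 58C06.

## 1. Introduction

Let $\mathbb M$ be a complete Riemannian manifold of finite dimension $m$. Let $\xi$ be a $C^1$ vector field on $\mathbb M$, and let $\Pi$ be a set-valued vector field whose graph is closed in the tangent bundle. We are concerned with the inclusion

$$0_p\in\Upsilon(p):=\xi(p)+\Pi(p).\tag{1.1}$$

It includes the search for zeros of a vector field, variational inequalities, and first-order conditions in nonsmooth optimization.

For smooth equations in $\mathbb R^m$ with a nonsingular Jacobian at the solution, the local theory of quasi-Newton methods goes back to Broyden, Dennis and Moré [6, 8]. One first proves linear convergence by controlling the deterioration of the approximate Jacobians. One then checks the Dennis-Moré condition to obtain a superlinear rate. The Dennis-Moré theorem was extended to generalized equations by Dontchev [10] (see also [7]) and to vector fields by Gallivan, Qi and Absil [12]. Broyden's method for generalized equations in linear spaces was analysed under metric regularity by Aragón Artacho, Belyakov, Dontchev and López [5]; see also [2, 4]. On manifolds, Louzeiro, Silva, Yuan and Zhang [14] treat inexact Newton methods, which use the true derivative, without additional geometric assumptions.

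Adly, Ngai and Nguyen [3] studied (1.1) through the scheme

$$0_{p_k}\in\xi(p_k)+B_ku_k+\mathcal T_{u_k}^{-1}\Pi(p_{k+1})+r_k\mathbb B_{p_k},\qquad p_{k+1}=R_{p_k}(u_k).\tag{1.2}$$

Here $R$ is a retraction, $\mathcal T$ a vector transport, $B_k$ a linear operator on $T_{p_k}\mathbb M$, $r_k\geqslant0$, and $\mathbb B_{p_k}$ the closed unit ball of $T_{p_k}\mathbb M$. They prove a Dennis-Moré theorem for (1.2) [3, Theorems 3.3 and 3.7]. For the Broyden update they obtain local linear convergence under metric regularity [3, Theorem 4.10], and superlinear convergence when strong subregularity holds as well [3, Theorem 4.16]. The Broyden analysis passes through bounds for Jacobi fields, a curvature estimate for parallel transport, and three coupled majorizing sequences.

Our purpose is to prove these theorems more simply. Two observations shorten the argument.

- The error of the linear model is a vector field whose covariant derivative at the base point is $\mathbb D\xi(p_k)-B_k$. Continuity and compactness then give the only Lipschitz estimate that is needed.
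- The subproblem has a solution whose distance to the reference solution is bounded by a multiple of its own residual. This replaces strong subregularity, and it makes a preliminary proof of linear convergence unnecessary.

The other ingredients are known. The subproblem is solved by the Lyusternik-Graves iteration [11, Chapter 5], as in [3, Theorem 4.8]; what we add is a first step of half length and a lower bound for the residual. The Hilbert-Schmidt estimate for the update is that of [6] (see also [5]). The use of the arithmetic-geometric mean inequality to reach a rate $(A/k)^{k/2}$ is borrowed from the Euclidean theory; see Rodomanov and Nesterov [15], and Lin, Ye and Zhang [13] for Broyden's method. Section 3 condenses the residual argument of [3, 7, 10] and claims no new idea.

Section 2 fixes the notation, Section 3 treats the Dennis-Moré condition, and Section 4 treats the Broyden update. The proof of the main result, Theorem 4.1, does not depend on Section 3.

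## 2. Notation and preliminaries

Fix $\bar p\in\mathbb M$ and write $\mathbb B(\bar p,\delta)$ for the open ball of radius $\delta$. For a sequence $(p_k)$ we put $d_k=d(p_k,\bar p)$. Convergence to $\bar p$ is *superlinear* if $d_{k+1}\leqslant\epsilon_kd_k$ for large $k$, with $\epsilon_k\to0$. For an operator on a tangent space, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}\leqslant\sqrt m\,\|\cdot\|$ is the Hilbert-Schmidt norm. The excess of a set $X$ over a set $Y$ is $e(X,Y)=\sup_{x\in X}d(x,Y)$.

When $p$ and $q$ are joined by a unique minimizing geodesic, parametrized on $[0,1]$, we denote its initial velocity by $\log_pq$ and the parallel transport along it by $\tau_{p,q}$. Thus $\|\log_pq\|=d(p,q)$, and $\tau_{p,q}$ is a linear isometry with inverse $\tau_{q,p}$.

We use the standard existence of totally normal and convex neighborhoods [9, Chapter 3]. It provides a ball $\Omega$ centered at $\bar p$ with two properties:

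- $\log_pq$ is defined and smooth in $(p,q)$ on a neighborhood of the compact set $\overline\Omega\times\overline\Omega$;
- $\Omega$ and all smaller concentric balls are geodesically convex.

By smooth dependence of ordinary differential equations on parameters, $\tau_{p,q}$ is also smooth in $(p,q)$.

For a $C^1$ vector field $X$, put $\mathbb DX(p)v=\nabla_vX$. If $p,q\in\Omega$, $u=\log_pq$ and $\gamma(t)=\exp_p(tu)$, the fundamental theorem of calculus gives

$$\tau_{q,p}X(q)-X(p)=\int_0^1\tau_{\gamma(t),p}\,\mathbb DX(\gamma(t))\,\tau_{p,\gamma(t)}u\,dt.\tag{2.1}$$

A *retraction* is a smooth map $R$ from the tangent bundle to $\mathbb M$ with $R_p(0_p)=p$ and $DR_p(0_p)=\mathrm{id}$. An associated *vector transport* is a family of linear maps $\mathcal T_u:T_p\mathbb M\to T_{R_p(u)}\mathbb M$, for $u\in T_p\mathbb M$, with $\mathcal T_{0_p}=\mathrm{id}$ (see [1]). We take $\mathcal T$ continuous, and invertible wherever its inverse appears.

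The next two definitions are those of [3], at a solution $\bar p$ of (1.1).

**Definition 2.1.** The field $\Upsilon$ is *strongly subregular* at $\bar p$ for $(R,\mathcal T)$ if there are $\kappa',r'>0$ such that $d(p,\bar p)\leqslant\kappa'\|\mathcal T_v^{-1}y\|$ whenever $d(p,\bar p)<r'$, $v=R_{\bar p}^{-1}(p)$, $y\in\Upsilon(p)$ and $\|\mathcal T_v^{-1}y\|<r'$.

**Definition 2.2.** The field $\Upsilon$ is *metrically regular* at $(\bar p,0_{\bar p})$ with constant $\kappa>0$ if, for some $r>0$,

$$d\big(p,\{q:\tau_{p,q}v\in\Upsilon(q)\}\big)\leqslant\kappa\,d(v,\Upsilon(p))$$

whenever $d(p,\bar p)<r$, $v\in T_p\mathbb M$ and $\|v\|<r$. The infimum of such constants is denoted by $\operatorname{reg}\Upsilon$.

For every $\kappa>\operatorname{reg}\Upsilon$ there is therefore $r>0$, with $\mathbb B(\bar p,r)\subset\Omega$, for which the following holds.

**(MR)** *If $d(p,\bar p)<r$, $y\in\Upsilon(p)$, $v\in T_p\mathbb M$ and $\|y\|,\|v\|<r$, then some $q\in\Omega$ satisfies $\tau_{p,q}v\in\Upsilon(q)$ and $d(p,q)\leqslant\kappa\|v-y\|$.*

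Indeed, if $v=y$ we take $q=p$. Otherwise the distance in Definition 2.2 is strictly less than $\kappa\|v-y\|$. The point $q$ lies in $\Omega$ once $(1+2\kappa)r$ is smaller than the radius of $\Omega$.

## 3. The Dennis-Moré condition for set-valued vector fields

Let $(p_k)$ be generated by (1.2), with $u_k\neq0$ and $p_k\to\bar p$. After discarding finitely many terms, we may put $T_k=\mathcal T_{u_k}$ and $S_k=\mathcal T_{v_k}$, where $v_k=R_{\bar p}^{-1}(p_k)$.

**Theorem 3.1.** *Let $H_k\subset T_{p_k}\mathbb M$ be sets, and assume:*

(C1) $b_k:=\sup_{w\in H_k}\|T_k^{-1}\xi(p_{k+1})-\xi(p_k)-w\|=o(\|u_k\|)$;

(C2) $r_k=o(d_k)$;

(C3) *for large $k$, the ratio $d(p_k,p_{k+1})/\|u_k\|$ lies between two positive constants;*

(C4) *the norms of $T_k^{\pm1}$ and $S_k^{\pm1}$ are bounded for large $k$.*

*Then the following statements hold.*

(i) *If $p_k\to\bar p$ superlinearly, then*

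$$e\big(H_k,\;T_k^{-1}\xi(p_{k+1})+B_ku_k+T_k^{-1}\Pi(p_{k+1})\big)=o(\|u_k\|).\tag{3.1}$$

*If also $\|S_k^{-1}\xi(p_k)-\xi(\bar p)\|=O(\|u_k\|)$, then (3.1) remains true with $S_{k+1}\xi(\bar p)$ in place of $\xi(p_{k+1})$.*

(ii) *If $d(B_ku_k,H_k)=o(\|u_k\|)$, then $\bar p$ solves (1.1). If moreover $\Upsilon$ is strongly subregular at $\bar p$ for $(R,\mathcal T)$, then $p_k\to\bar p$ superlinearly.*

**Proof.** By (1.2), there is $\omega_k\in\Pi(p_{k+1})$ with $\|\xi(p_k)+B_ku_k+T_k^{-1}\omega_k\|\leqslant r_k$. The vector $y_k=\xi(p_{k+1})+\omega_k$ belongs to $\Upsilon(p_{k+1})$, and the triangle inequality gives

$$\|T_k^{-1}y_k+B_ku_k-w\|\leqslant b_k+r_k\qquad(w\in H_k).\tag{3.2}$$

(i) We have $|d(p_k,p_{k+1})-d_k|\leqslant d_{k+1}=o(d_k)$. By (C3), $\|u_k\|$ and $d_k$ are then of the same order. Hence $b_k+r_k=o(\|u_k\|)$, and (3.2) yields (3.1). The replacement in the second assertion translates the second set in (3.1) by a vector of norm

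$$\big\|T_k^{-1}S_{k+1}\big[S_{k+1}^{-1}\xi(p_{k+1})-\xi(\bar p)\big]\big\|=O(\|u_{k+1}\|)=O(d_{k+1})=o(\|u_k\|).$$

(ii) By (3.2), $\|T_k^{-1}y_k\|\leqslant b_k+r_k+d(B_ku_k,H_k)$. Since $\|u_k\|=O(d_k+d_{k+1})$, we get $\|y_k\|=o(d_k+d_{k+1})$. In particular $y_k\to0_{\bar p}$, and the closedness of $\Upsilon$ shows that $\bar p$ is a solution. Under strong subregularity, for large $k$,

$$d_{k+1}\leqslant\kappa'\|S_{k+1}^{-1}y_k\|=o(d_k+d_{k+1}).$$

This means that $d_{k+1}=o(d_k)$. $\square$

**Remark 3.2.** In the notation of [3], the choice $H_k=S_k\mathcal A_kS_k^{-1}u_k$ gives Theorem 3.3 there, and $H_k=\mathcal H_k(u_k)$ gives Theorem 3.7. Corollary 3.5 there is the case $r_k=0$.

## 4. Local convergence of the Broyden update

As in [3, Section 4], we now take $R=\exp$ and let $\mathcal T_u$ be parallel transport along $t\mapsto\exp_p(tu)$. The method is

$$0_{p_k}\in\xi(p_k)+B_ku_k+\mathcal T_{u_k}^{-1}\Pi(p_{k+1}),\qquad p_{k+1}=\exp_{p_k}(u_k),\tag{4.1}$$

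$$B_{k+1}=\mathcal T_{u_k}B_k\mathcal T_{u_k}^{-1}+\frac{\langle\mathcal T_{u_k}u_k,\cdot\rangle}{\|u_k\|^2}\Big[\xi(p_{k+1})-\mathcal T_{u_k}\big(\xi(p_k)+B_ku_k\big)\Big].\tag{4.2}$$

Throughout this section, $\bar p$ solves (1.1) and $\mathbb D\xi$ is Lipschitz near $\bar p$. After shrinking $\Omega$, we thus have

$$\|\tau_{q,p}\mathbb D\xi(q)\tau_{p,q}-\mathbb D\xi(p)\|\leqslant\lambda\,d(p,q)\qquad(p,q\in\Omega).\tag{4.3}$$

If an iterate equals $\bar p$, the method stops and the sequence is continued as a constant.

**Theorem 4.1.** *Let $\operatorname{reg}\Upsilon<\infty$. Let $\beta>0$ satisfy $\rho:=\beta\operatorname{reg}\Upsilon\leqslant\frac12$, and let $\mu>\rho/(1-\rho)$. Then there is $\alpha>0$ with the following property. For every $p_0\in\mathbb B(\bar p,\alpha)$ and every linear $B_0$ with $\|\mathbb D\xi(p_0)-B_0\|\leqslant\beta$, the steps in (4.1)–(4.2) can be chosen so that, with $A=4000m$,*

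$$d_{k+1}\leqslant\mu d_k\quad(k\geqslant0),\qquad\sum_{k:\,d_k>0}\Big(\frac{d_{k+1}}{d_k}\Big)^2\leqslant A,\qquad d_k\leqslant\Big(\frac Ak\Big)^{k/2}d_0\quad(k\geqslant1).$$

*In particular, $p_k\to\bar p$ superlinearly. If $\rho<\frac12$, one may take $\mu<1$.*

The proof rests on three lemmas. For $p\in\Omega$ and a linear operator $B$ on $T_p\mathbb M$, consider, as in [3], the error of the linear model:

$$g_{p,B}(q)=\xi(q)-\tau_{p,q}\big(\xi(p)+B\log_pq\big).$$

This vector field vanishes at $p$. We abbreviate $g_k=g_{p_k,B_k}$ and $E_k=\mathbb D\xi(p_k)-B_k$. When $u_k=\log_{p_k}p_{k+1}$, the inclusion (4.1) is equivalent to

$$g_k(p_{k+1})\in\Upsilon(p_{k+1}),\tag{4.4}$$

and the bracket in (4.2) equals $g_k(p_{k+1})$. We call $\theta_k=\|g_k(p_{k+1})\|/\|u_k\|$ the *relative residual*.

**Lemma 4.2.** *Let $0\leqslant\beta'<L$. For all small $\delta>0$, the following holds on $U=\mathbb B(\bar p,\delta)$. If $p\in U$ and $\|\mathbb D\xi(p)-B\|\leqslant\beta'$, then $g=g_{p,B}$ satisfies*

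$$\|g(q')-\tau_{q,q'}g(q)\|\leqslant L\,d(q,q')\qquad(q,q'\in U).\tag{4.5}$$

**Proof.** For $q=\exp_p(tv)$ with $t$ small, we have $\tau_{q,p}g(q)=\tau_{q,p}\xi(q)-\xi(p)-tBv$. Differentiating at $t=0$ gives $\mathbb Dg_{p,B}(p)=\mathbb D\xi(p)-B$.

The function $(p,B,q)\mapsto\|\mathbb Dg_{p,B}(q)\|$ is continuous on the compact set defined by $p,q\in\overline\Omega$ and $\|\mathbb D\xi(p)-B\|\leqslant\beta'$. It is at most $\beta'<L$ where $p=q$. By compactness, it is less than $L$ wherever $d(p,q)<2\delta$, provided $\delta$ is small. Since $U$ is convex, (2.1) gives (4.5). $\square$

The next lemma solves the subproblem. Its last inequality takes the place of strong subregularity.

**Lemma 4.3.** *Let $\kappa,r$ be as in* (MR), *and let $U=\mathbb B(\bar p,\delta)$ with $\delta\leqslant r$. Let $g$ be a vector field on $U$ satisfying (4.5) with $\kappa L\leqslant\frac59$, and put $K=\kappa/(1-\kappa L)$. Suppose that $\|g\|<r$ on $U$ and $K\|g(\bar p)\|<\delta$. Then there is $q\in U$ such that*

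$$g(q)\in\Upsilon(q),\qquad d(q,\bar p)\leqslant K\|g(\bar p)\|,\qquad\|g(\bar p)\|\leqslant11\|g(q)\|.$$

**Proof.** Put $a=g(\bar p)$. We begin with a half step. Applying (MR) at $\bar p$ with $y=0$ and $v=a/2$, we find $q_1\in U$ with

$$y_1:=\tfrac12\tau_{\bar p,q_1}a\in\Upsilon(q_1),\qquad d(q_1,\bar p)\leqslant\tfrac\kappa2\|a\|.$$

Let $b=g(q_1)$ and $c=b-\tau_{\bar p,q_1}a$. By (4.5), $\|c\|\leqslant\frac12\kappa L\|a\|$. Since $b-y_1=y_1+c=\frac12(b+c)$, the number $t_1=\|b-y_1\|$ satisfies

$$t_1\leqslant\tfrac12(1+\kappa L)\|a\|\qquad\text{and}\qquad t_1\leqslant\tfrac12(\|b\|+\|c\|).\tag{4.6}$$

We continue with full steps. Given $q_j\in U$ and $y_j\in\Upsilon(q_j)$ with $\|y_j\|<r$, put $t_j=\|g(q_j)-y_j\|$. By (MR) with $v=g(q_j)$, there is $q_{j+1}$ with

$$y_{j+1}:=\tau_{q_j,q_{j+1}}g(q_j)\in\Upsilon(q_{j+1}),\qquad d(q_j,q_{j+1})\leqslant\kappa t_j.$$

As long as the points stay in $U$, (4.5) gives $t_{j+1}\leqslant\kappa Lt_j$. Summing the geometric series and using the first bound in (4.6), we obtain

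$$d(q_{j+1},q_1)\leqslant Kt_1,\qquad d(q_{j+1},\bar p)\leqslant\tfrac\kappa2\|a\|+Kt_1\leqslant K\|a\|<\delta.$$

So, by induction, the points do stay in $U$. They form a Cauchy sequence, whose limit $q$ obeys the same two distance bounds. Since $t_j\to0$, we have $y_j\to g(q)$, and hence $g(q)\in\Upsilon(q)$.

Finally, $KL\leqslant\frac54$, $\|b\|\geqslant\|a\|-\|c\|$ and $\|c\|\leqslant\frac5{18}\|a\|$. By (4.5) and the second bound in (4.6),

$$\|g(q)\|\geqslant\|b\|-KLt_1\geqslant\tfrac38\|b\|-\tfrac58\|c\|\geqslant\tfrac38\|a\|-\|c\|\geqslant\tfrac7{72}\|a\|\geqslant\tfrac1{11}\|a\|.\qquad\square$$

Without the half step, the same argument gives only $\|g(q)\|\geqslant(1-KL)\|a\|$, which is empty when $\kappa L\geqslant\frac12$.

**Lemma 4.4.** *Let $p_0,\dots,p_n\in\Omega$, with $u_k=\log_{p_k}p_{k+1}\neq0$ and (4.2) for $k<n$. Put $N=\|E_0\|+\frac32\lambda\sum_{k<n}\|u_k\|$. Then*

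$$\|E_n\|\leqslant N\qquad\text{and}\qquad\sum_{k<n}\theta_k^2\leqslant4mN^2.$$

**Proof.** Transport all vectors and operators back to $T_{p_0}\mathbb M$ along the broken geodesic $p_0p_1\cdots p_n$. This preserves all norms and removes the maps $\mathcal T_{u_k}$ from (4.2).

Let $w_k=u_k/\|u_k\|$, and let $P_k$ be the orthogonal projection onto $\mathbb Rw_k$. By (2.1) and (4.3),

$$g_k(p_{k+1})/\|u_k\|=E_kw_k+z_k,\qquad\|z_k\|\leqslant\tfrac\lambda2\|u_k\|.$$

Hence (4.2) becomes

$$E_{k+1}=E_k(I-P_k)+\Delta_k,\qquad\Delta_k=\mathbb D\xi(p_{k+1})-\mathbb D\xi(p_k)-\langle w_k,\cdot\rangle z_k.$$

Since $\|\Delta_k\|\leqslant\frac32\lambda\|u_k\|$ and $\|I-P_k\|\leqslant1$, we get $\|E_n\|\leqslant N$.

Now put $f_k=\|E_k\|_{HS}$, $f_k'=\|E_k(I-P_k)\|_{HS}$ and $s_k=\sum_{k\leqslant j<n}\|\Delta_j\|_{HS}$. Pythagoras' theorem gives $\|E_kw_k\|^2=f_k^2-f_k'^2$, and the recursion gives $f_{k+1}+s_{k+1}\leqslant f_k'+s_k$. Therefore

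$$\|E_kw_k\|^2\leqslant(f_k+s_k)^2-(f_k'+s_k)^2\leqslant(f_k+s_k)^2-(f_{k+1}+s_{k+1})^2.$$

Summation yields $\sum_{k<n}\|E_kw_k\|^2\leqslant(f_0+s_0)^2\leqslant mN^2$. Since $\theta_k^2\leqslant2\|E_kw_k\|^2+2\|z_k\|^2$ and $\sum_{k<n}\|z_k\|\leqslant N$, the second bound follows. $\square$

**Proof of Theorem 4.1.** Choose $\kappa>\operatorname{reg}\Upsilon$ and $L>\beta$ so close to these values that $\kappa L\leqslant\frac59$ and $KL\leqslant\mu$, where $K=\kappa/(1-\kappa L)$. Then $K\leqslant\frac94\kappa$ and $KL\leqslant\frac54$.

Take $r$ from (MR) and fix $\beta'\in(\beta,L)$. Choose $\delta\leqslant r$ so small that Lemma 4.2 applies, $2L\delta<r$, and $\beta+2\lambda\delta\leqslant\beta'$. Put

$$U=\mathbb B(\bar p,\delta),\qquad S=1+\sum_{k\geqslant1}(A/k)^{k/2}<\infty,\qquad\alpha=\frac{\delta}{2S}.$$

Suppose that $p_0,\dots,p_n$ have been constructed with

$$\sum_{k\leqslant n}d_k\leqslant\delta/2,\qquad\|E_n\|\leqslant\beta',\tag{4.7}$$

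and that for every $k<n$ we have $u_k=\log_{p_k}p_{k+1}$ and

$$d_{k+1}\leqslant KL\,d_k,\qquad0<\|u_k\|\leqslant\tfrac94d_k,\qquad d_{k+1}\leqslant56\kappa\theta_kd_k.\tag{4.8}$$

These conditions hold for $n=0$. If $p_n=\bar p$ we stop, so assume that $d_n>0$.

By Lemma 4.2, $g_n$ satisfies (4.5). As $g_n(p_n)=0$, it follows that $\|g_n\|\leqslant2L\delta<r$ on $U$ and $K\|g_n(\bar p)\|\leqslant KLd_n<\delta$. Lemma 4.3 thus provides a solution $p_{n+1}\in U$ of (4.4) with

$$d_{n+1}\leqslant KL\,d_n,\qquad d_{n+1}\leqslant11K\|g_n(p_{n+1})\|.$$

Let $u_n=\log_{p_n}p_{n+1}$. The first inequality gives $\|u_n\|\leqslant d_n+d_{n+1}\leqslant\frac94d_n$. The second excludes $p_{n+1}=p_n$, since that would force $d_n=0$. It also gives

$$d_{n+1}\leqslant11K\theta_n\|u_n\|\leqslant11\big(\tfrac94\big)^2\kappa\theta_nd_n\leqslant56\kappa\theta_nd_n.$$

So $B_{n+1}$ is defined by (4.2), and (4.8) holds for $k=n$.

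Apply Lemma 4.4 to $p_0,\dots,p_{n+1}$. By (4.7) and (4.8),

$$N\leqslant\beta+\tfrac32\lambda\cdot\tfrac94\cdot\tfrac\delta2\leqslant\beta'<L.$$

Hence $\|E_{n+1}\|\leqslant\beta'$, and

$$\sum_{k\leqslant n}\Big(\frac{d_{k+1}}{d_k}\Big)^2\leqslant56^2\cdot4m(\kappa L)^2\leqslant A.$$

For $1\leqslant k\leqslant n+1$, the arithmetic-geometric mean inequality now gives

$$\Big(\frac{d_k}{d_0}\Big)^2=\prod_{j<k}\Big(\frac{d_{j+1}}{d_j}\Big)^2\leqslant\Big(\frac Ak\Big)^k.$$

Thus $\sum_{k\leqslant n+1}d_k\leqslant Sd_0\leqslant\delta/2$, which is (4.7) at the next stage. This closes the induction, and the three estimates of the theorem have been obtained along the way. $\square$

Like [3, Theorem 4.10], Theorem 4.1 asserts that suitable steps exist. It says nothing about arbitrary solutions of the subproblems. Under strong subregularity, any summable choice of steps leading to $\bar p$ gives a superlinear rate.

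**Corollary 4.5.** *Let $\Upsilon$ be strongly subregular at $\bar p$. Then every sequence generated by (4.1)–(4.2) with $u_k\neq0$, $\sum_k\|u_k\|<\infty$ and $p_k\to\bar p$ converges superlinearly.*

**Proof.** After discarding finitely many terms, we have $p_k\in\Omega$ and $u_k=\log_{p_k}p_{k+1}$. Lemma 4.4 gives $\theta_k\to0$. Apply Theorem 3.1(ii) with $r_k=0$ and $H_k=\{T_k^{-1}\xi(p_{k+1})-\xi(p_k)\}$. Conditions (C1)–(C4) hold trivially, and $d(B_ku_k,H_k)=\theta_k\|u_k\|$. $\square$

**Remark 4.6.** (Recovery of Theorems 4.10 and 4.16 of [3]) The initial operator in [3] is required to satisfy

$$\kappa\|\mathbb D\xi(p_0)-B_0\|<\frac{\sigma_1}{1+\sigma_2}.\tag{4.9}$$

Here $\kappa$ is a constant of metric regularity, and $\sigma_1\leqslant1\leqslant\sigma_2$ are bi-Lipschitz constants of the exponential maps. The choice $\beta=\sigma_1/(\kappa(1+\sigma_2))$ gives $\rho\leqslant\frac12$. Theorem 4.1 therefore provides one radius $\alpha$ for all $B_0$ satisfying (4.9), together with superlinear, and hence linear, convergence. It uses neither Assumptions 4.1 and 4.3 of [3] nor the strong subregularity required in [3, Theorem 4.16].

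The particular sequence constructed in [3] converges linearly and has $\|u_k\|=d(p_k,p_{k+1})$. So Corollary 4.5 gives the conclusion of [3, Theorem 4.16] for that sequence as well.

**Remark 4.7.** (Contraction from the first step) The proof in [3] inserts a fixed factor $1-\epsilon$ on the right of (4.9), lets $\alpha$ depend on $\epsilon$, and obtains a contraction at every step. With that factor we have $\rho<\frac12$, so Theorem 4.1 gives the same conclusion. The factor is needed only when $\sigma_1=\sigma_2=1$ and $\kappa=\operatorname{reg}\Upsilon$.

In that case the first step may really increase the error. On $\mathbb R$, take $\Pi\equiv\{0\}$, $\bar p=0$ and

$$\xi(x)=x+\int_0^xe^{-1/t^2}\sin^2(1/t)\,dt.$$

Since $\xi'\geqslant1$, we may take $\kappa=1$. At $p_0=1/(j\pi)$, for any integer $j\geqslant1$, we have $\xi'(p_0)=1$ and $\xi(p_0)>p_0$. Every $B_0$ with $\frac12<B_0<\min\{1,\xi(p_0)/(2p_0)\}$ satisfies (4.9), yet $p_1=p_0-\xi(p_0)/B_0<-p_0$. Thus the restriction $\rho<\frac12$ in the last sentence of Theorem 4.1 cannot be removed.
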